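# Confidence-Band Quantization: Near-Tight Communication Bounds for Cake Cutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits agents with private additive valuations must send to divide an interval fairly, up to an error $\varepsilon$, using a deterministic protocol. We propose Confidence-Band Quantization (CBQ), which adapts the inflated confidence intervals of Faizal, Girish, Hanawal and Karamchandani from sample means to monotone functions. We show that connected envy-free division among three agents, and connected equitable division among any fixed number of agents, take $\Theta(\log(1/\varepsilon))$ bits. The earlier upper bound was $O(\log^2(1/\varepsilon))$. For envy-free division among four agents, CBQ lowers the bound from $O(\log^3(1/\varepsilon))$ to $O(\log^2(1/\varepsilon))$. We prove that this is optimal up to a factor $\log\log(1/\varepsilon)$, and that the same lower bound holds for perfect division between two agents. Both lower bounds follow from a near-tight bound for the crossing problem of Brânzei and Nisan.

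## 1 Introduction

In the *cake-cutting* problem, $n$ agents divide the interval $[0,1]$, and each agent values its parts according to a private measure. Brânzei and Nisan [2] asked how many bits the agents must communicate to find an approximately fair division. They identified three problems of intermediate difficulty: connected envy-free division for three agents, connected equitable division, and perfect division for two agents with two cuts. All three can be solved by simulating a moving-knife procedure with a binary search. With $L=\log(1/\varepsilon)$, the search has $O(L)$ steps of $O(L)$ bits each, whereas writing down the answer takes only $\Theta(L)$ bits. Hollender and Rubinstein [3] later solved envy-free division for four agents by a nested search that costs $O(L^3)$ bits. We determine the correct power of $L$ for all four problems.

**Motivation.** A similar loss occurs in distributed best-arm identification when every estimate is quantized over the whole reward range. The ICQ scheme of Faizal et al. [1] avoids it. Sender and receiver derive a common confidence interval from earlier messages and inflate it by the quantization error of those messages. Only a location within that interval is then sent, so every refinement costs a constant number of bits.

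Two difficulties arise in carrying this idea over to valuations. No concentration inequality makes the intervals shrink at a known rate, and the agents do not know in advance where their valuations need refining. We handle the first by an amortized code, and the second by refining around a hypothetical solution.

**Contributions.** We obtain the following results.

1. Any division rule that has at most one solution and inspects $K$ values can be solved with $O(K^2L)$ bits.
2. Envy-free division for three agents, and equitable division for any fixed number of agents, take $\Theta(L)$ bits.
3. Envy-free division for four agents takes $O(L^2)$ bits.
4. Envy-free division for four agents and perfect division for two agents require $\Omega(L^2/\log L)$ bits.

The bounds in item 2 are tight. For the two problems in item 4, a factor $\log L$ remains between the upper and lower bounds.

## 2 Related work

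Quantizing relative to a shrinking common range appears in distributed optimization [4] and linear bandits [5]. Our starting point is its use in [1] as a layer beneath an algorithm that adaptively chooses what to refine.

The closest work is [2]. It introduces the *crossing problem*, in which two parties locate a place where their sequences cross, and solves it with $O(\log^2 m)$ bits for sequences of length and range $m$. When one sequence increases and the other decreases, it gives an $O(\log m)$-bit protocol, which covers equitable division for two agents. Its main lower bounds concern the number of rounds. In [3], four agents are handled with $O(L^3)$ value queries, or with $O(L^2)$ value and cut queries for additive valuations. That paper also proves a polynomial communication lower bound for *non-monotone* valuations. For additive valuations, we know of no earlier superlogarithmic lower bound on total communication for our four problems. Query complexity is studied in [6, 7].

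We use several existing structural ideas: the squeezing of the middle piece from [8], the monotone structure of equitable divisions from [9], and the four-agent invariant of [3]. We reprove what we need from them. Our search adapts the classical certificate argument for decision trees [10]. Its usual communication analogue [11] squares the certificate length, which would give $L^2$ here. Our lower bound follows the top-down approach of [12, 13]. The fork game of [12] compares symbols for equality, whereas crossing compares their order, and Lemma 11 supplies the additional step that this requires.

## 3 Problem setup

**The cake.** Agent $i$ holds a nondecreasing $D$-Lipschitz function $F_i$ with $F_i(0)=0$ and $F_i(1)=1$, where $D\ge10$ is a constant. A *division* is a vector $0=x_0\le x_1\le\dots\le x_n=1$. Agent $i$ values piece $k$ at $v_i(k)=F_i(x_k)-F_i(x_{k-1})$. A piece that maximizes $v_i$ is a *favorite* of agent $i$.

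A division together with a permutation $\pi$ is

- *$\varepsilon$-envy-free* if $v_i(\pi(i))\ge v_i(k)-\varepsilon$ for all $i,k$;
- *$\varepsilon$-equitable* if the numbers $v_i(\pi(i))$ differ by at most $\varepsilon$.

For two agents, an *$\varepsilon$-perfect* division is an interval that both value within $\varepsilon$ of $1/2$.

**The communication model.** Agents write bits on a public board. A referee with no input uses the board to choose the next speaker and, at the end, the output. Protocols are deterministic, and local computation is unrestricted.

**Performance metrics.** Let $\mathrm{EF}_n(\varepsilon)$, $\mathrm{EQ}_n(\varepsilon)$ and $\mathrm{PF}(\varepsilon)$ be the least worst-case numbers of bits for the three tasks. Logarithms are to base 2.

**Objective.** We seek the growth of these quantities as $\varepsilon\to0$.

## 4 Proposed quantization scheme and algorithm

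**Rounding.** Let $M$ be the least power of two with $M\ge24D/\varepsilon$, and let $W=M^2$. Each agent privately computes
$$f_i(p)=\lfloor (W-M)F_i(p/M)\rfloor+p,\qquad p=0,\dots,M.$$
This is a strictly increasing integer function from $0$ to $W$. We call any tuple of such functions a *grid profile*, and identify $f_i$ with the linear interpolant of the points $(p/M,f_i(p)/W)$. The interpolant is within $(D+2)/M\le\varepsilon/8$ of $F_i$. An $\varepsilon/2$-envy-free or $\varepsilon/2$-equitable division for the grid profile therefore suffices.

**Rules.** A *rule of size $K$* is a public condition on a vector $x$ of cuts and on $K$ specified values $F_i(x_j)$. It is *unambiguous* if it has at most one solution for every profile of continuous, strictly increasing valuations.

**Quantization scheme.** For each agent, the board holds a partition of $\{0,\dots,M-1\}$ into *position cells* and a partition of $\{0,\dots,W-1\}$ into *value cells*. Each partition starts as a single cell and is refined by halving cells. The least element of a cell, if nonzero, is a *mark*.

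The board also holds a merged list of the agent's marks, in which position mark $p$ comes after value mark $y$ exactly when $f_i(p)\ge y$. This list describes a staircase band that contains the graph of $f_i$. A grid profile is *consistent* if it produces the lists on the board. The *width* of a cell is one plus the number of marks of the other kind that lie between its boundaries in the list.

Suppose a position cell of width $\omega$ is halved at $p$. Then $f_i(p)$ lies between the values at the neighboring position marks, and each of those is known only up to its value cell. Inflating by these two quantization errors gives a confidence interval made of exactly $\omega$ value cells. The agent reports which of them contains $f_i(p)$. Halving a value cell is symmetric.

In either case, the agent reports a slot $\omega_1\in\{1,\dots,\omega\}$ in the list. The two halves then have widths $\omega_1$ and $\omega_2=\omega+1-\omega_1$. The agent sends one bit indicating the smaller width, followed by the Elias code [14] of that width. This takes at most $2+2\log\min(\omega_1,\omega_2)$ bits.

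**Details of the algorithm.** Suppose $x$ solves a rule for a grid profile $f$. For each inspected value $F_i(x_j)$, take the points $(p,f_i(p))$ with $p\in\{\lfloor Mx_j\rfloor,\lceil Mx_j\rceil\}\setminus\{M\}$. These points form the *witness* of $(f,x)$. Its *cells* are the at most $4K$ current cells, of the respective agents, that contain their coordinates.

> **Algorithm 1: CBQ search**
>
> Repeat at most $4K\log W+1$ times:
>
> 1. Choose the first consistent grid profile $f'$ for which the rule has a solution $x'$. If there is none, return "no solution".
> 2. If all witness cells of $(f',x')$ are singletons, return $x'$ and the inspected values under $f'$.
> 3. Otherwise halve every non-singleton witness cell, and let the agents update their lists.
>
> Return "no solution".

## 5 Analysis of the CBQ search algorithm

Our point of comparison is the following result.

**Theorem 1** (Brânzei and Nisan [2]). *For fixed $n$, each of $\mathrm{EF}_3(\varepsilon)$, $\mathrm{EQ}_n(\varepsilon)$ and $\mathrm{PF}(\varepsilon)$ is $O(L^2)$.*

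We first bound the cost of a refinement and then the number of refinements. All proofs are in the Appendix.

**Lemma 2.** *Any sequence of $q$ halvings, starting from the initial partitions, costs at most $6q$ bits.*

The profile chosen in step 1 may be far from the true one. Even so, it always points to a useful cell.

**Lemma 3.** *Let the rule be unambiguous, and let $x$ solve it for the true profile $f$. Whenever step 3 is reached, the witnesses of $(f,x)$ and $(f',x')$ share a non-singleton cell.*

**Theorem 4.** *For an unambiguous rule of size $K$, Algorithm 1 uses at most $120K^2\log W$ bits. It returns the exact solution and inspected values for the true grid profile, or correctly reports that no solution exists.*

Envy-free divisions are not unique. For three agents, however, one can always be found among the solutions of six unambiguous rules. For four agents, $O(L)$ adaptively chosen rules suffice.

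**Theorem 5.** *$\mathrm{EF}_3(\varepsilon)=\Theta(L)$. Moreover, $\mathrm{EQ}_n(\varepsilon)=O(n^2L)$, and $\mathrm{EQ}_n(\varepsilon)=\Theta(L)$ for every fixed $n\ge2$.*

**Theorem 6.** *$\mathrm{EF}_4(\varepsilon)=O(L^2)$.*

**Remark 1.** A referee can simulate the halving of a position cell with one value query, and the halving of a value cell with none. The upper bounds in Theorems 5 and 6 therefore also hold for the number of value queries, without any cut queries.

## 6 Lower bounds

We use a tie-free form of the crossing problem, denoted $\mathrm{CROSS}_m$. Alice holds $X\in\{0,\dots,m\}^{m+1}$ and Bob holds $Y\in\{0,\dots,m\}^{m+1}$. Position $i$ has sign $+$ if $X_i>Y_i$, and sign $-$ otherwise. Position $0$ is promised to have sign $-$, and position $m$ to have sign $+$. The task is to find two adjacent positions with different signs, in either order.

**Lemma 7.** *There is a constant $c>0$ such that, for large $m$ and $\varepsilon\le c/m^2$, both $\mathrm{PF}(\varepsilon)$ and $\mathrm{EF}_4(\varepsilon)$ are at least the deterministic communication complexity of $\mathrm{CROSS}_m$.*

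**Theorem 8.** *Every deterministic protocol for $\mathrm{CROSS}_m$ uses $\Omega(\log^2m/\log\log m)$ bits.*

Combining these with Theorems 1 and 6 gives the following.

**Theorem 9.** *Both $\mathrm{EF}_4(\varepsilon)$ and $\mathrm{PF}(\varepsilon)$ lie between $\Omega(L^2/\log L)$ and $O(L^2)$.*

**Remark 2.** Determinism is essential in Theorem 8. Binary search with randomized comparisons solves the crossing problem with $O(\log m\log\log m)$ bits [2].

## 7 Conclusion

Quantizing within a common inflated confidence band solves every unambiguous division rule of constant size with $O(L)$ bits. Together with the crossing lower bound, this shows that the exponent of $L$ for connected envy-free division is one for three agents and two for four. Questions that remain include: (1) removing the factor $\log L$ in Theorem 9, (2) finding the optimal dependence on $n$ for equitable division, and (3) determining the complexity of envy-free division for five or more agents.

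## Appendix: Proofs

### Proof of Lemma 2

Let $\Phi$ be the sum of the logarithms of the widths of all cells. Since $\max(\omega_1,\omega_2)\ge\omega/2$, a halving costs at most
$$4+2(\log\omega_1+\log\omega_2-\log\omega)$$
bits. No other width decreases, so this is at most $4$ plus twice the increase in $\Phi$. Initially $\Phi=0$. At the end, $\Phi\le\sum(\omega-1)=q$, because each mark contributes to exactly one width. ∎

### Proof of Lemma 3

Suppose every shared witness cell is a singleton. Fix an agent $i$, a point $(p,v)$ of its witness under $f$, and a point $(p',v')$ of its witness under $f'$.

If $p=p'$, the position cell is shared and hence a singleton, so $p$ is a mark or $0$. By consistency, $v$ and $v'$ lie in the same value cell. That cell is shared too, so $v=v'$.

If $p<p'$, the two positions lie in different cells, so some mark $z$ satisfies $p<z\le p'$. Suppose $v'\le v$. Then there is a value mark $y$ with $v'<y\le v+1$:

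- If $v'<v$, their cells differ, and we take the least element of the cell of $v$.
- If $v'=v$, their cell is $\{v\}$, and we take $y=v+1\le f_i(z)<W$.

This gives $f_i(z)\ge y>f_i'(z)$, contradicting consistency. Hence $v<v'$. The case $p>p'$ is symmetric.

For each agent, the union of the two witnesses with $(0,0)$ and $(M,W)$ is therefore strictly increasing. Its rescaled linear interpolant agrees with $f_i$ at the inspected cuts of $x$, and with $f_i'$ at those of $x'$. Both vectors solve the rule for the resulting profile, so $x=x'$. The two witnesses then have the same positions, and the first case shows that all their cells are singletons. The algorithm would have stopped in step 2. ∎

### Proof of Theorem 4

If both cells of a point $(p,f_i'(p))$ are singletons, consistency gives $f_i(p)=f_i'(p)$. Any output of step 2 is thus correct.

Suppose a solution exists. Step 1 never fails, because the true profile is consistent. By Lemma 3, every execution of step 3 halves a cell of the true witness, which can happen at most $4K\log W$ times. So the solution is found.

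In all cases there are at most $4K(4K\log W+1)\le20K^2\log W$ halvings. Now apply Lemma 2. ∎

### Proof of Theorem 5

*Equitable division.* Use the rule $v_1(1)=\dots=v_n(n)$, which has size $2n-2$. For strictly increasing valuations, extend each $F_i$ by $F_i(x)=x$ for $x>1$. A common value $v$ determines $x_1,\dots,x_n$ in turn, and each is continuous and strictly increasing in $v$. Since $x_n=0$ at $v=0$ and $x_n\ge1$ at $v=1$, exactly one $v$ gives $x_n=1$. Theorem 4 applies.

*Three agents.* For each agent $i$, let $T_i$ be the rule $v_i(1)=v_i(2)=v_i(3)$. Let $S_i$ be the rule
$$v_i(1)=v_i(3),\qquad \min_{j\ne i}\big[v_j(2)-\max(v_j(1),v_j(3))\big]=0.$$
The rule $T_i$ has a unique solution. The divisions with $v_i(1)=v_i(3)=t$ are parametrized by $t\in[0,1/2]$, and the displayed minimum decreases strictly in $t$. Hence $S_i$ is unambiguous. We solve all six rules, inspecting all six values each time. It remains to show that one of the solutions is envy-free.

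Suppose that no $T_i$ gives an envy-free division. Then, at the solution of $T_i$, the other two agents have the same unique favorite $k_i$. If $k_i=1$, their first trisection points lie strictly to the left of agent $i$'s. So at most one $i$ has $k_i=1$. Likewise at most one has $k_i=3$, and therefore some $i$ has $k_i=2$.

For this $i$, the minimum is positive at $t=1/3$ and negative at $t=1/2$. Thus $S_i$ has a solution with $t>1/3$. An agent attaining the minimum takes its preferred outer piece, agent $i$ takes the other outer piece, and the third agent takes the middle. Each receives a favorite.

*Lower bounds.* For $z\in[1/(2n),1/n]$, give all agents the valuation with $F(z)=1/n$ that is linear on both sides of $z$. Its slopes lie in $[1/2,2]$. Under either fairness notion, every piece has value within $\varepsilon$ of $1/n$, so $|x_1-z|\le2\varepsilon$. At least $1/(8n\varepsilon)$ transcripts are needed. ∎

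### Proof of Theorem 6

We work with the grid profile and use the invariant of [3]. Call a division *good at level $\alpha$* if

- $\alpha=\max_kv_1(k)$, and
- the set $T=\{k:v_1(k)<\alpha\}$ has at most two pieces, each a favorite of at least two of the agents $2,3,4$.

Let $\Lambda$ be the set of levels that have a good division. It is closed, as one sees by passing to a convergent subsequence of divisions with fixed $T$. It contains $1/4$. It does not contain $1/2$, since an empty piece is nobody's favorite.

*Ten rules.* Let $\alpha\in[1/4,1/2)$. Write $y_k(\alpha)$ for the division in which $v_1=\alpha$ on the three pieces other than $k$. It exists for $\alpha\le1/3$ and is unique.

For $k<k'$, consider divisions with $v_1(k)=t$, with $v_1(k')=1-2\alpha-t$, and with $v_1=\alpha$ on the other two pieces. Put
$$h(\alpha,t)=\operatorname{median}_{j\in\{2,3,4\}}\,[v_j(k)-v_j(k')].$$
Increasing $t$ enlarges piece $k$ and shrinks piece $k'$. So $h$ increases strictly from a negative to a positive value. Its unique zero defines a division $y_{kk'}(\alpha)$, continuous in $\alpha$.

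Every good division at level $\alpha$ is one of these ten. By Theorem 4, we can compute them with all their values, and test whether $\alpha\in\Lambda$, using $O(L)$ bits.

*Continuation.* Suppose $x$ is good at level $\alpha$ but admits no envy-free assignment. We show that every slightly larger $\alpha'$ belongs to $\Lambda$.

The pieces of $T$ can be matched to distinct agents among $2,3,4$ who favor them. In a bipartite graph, a matchable set on one side and a matchable set on the other can be covered by one matching [15]. So if agents $2,3,4$ could be matched to distinct favorites, such a matching could also cover $T$, leaving a favorite for agent 1. By Hall's theorem, one of two cases therefore holds.

(a) Two of these agents have the same unique favorite $k$. Then $T\subseteq\{k\}$, $x=y_k(\alpha)$ and $\alpha<1/3$. By continuity, $y_k(\alpha')$ is good.

(b) Case (a) fails, and all favorites of the three agents lie in a pair $\{k,k'\}$. Each of these pieces is then favored by two agents, $T\subseteq\{k,k'\}$, and $x=y_{kk'}(\alpha)$. Near $x$, the favorites remain in this pair. Hence $y_{kk'}(\alpha')$ is good unless agent 1 values one of the two pieces, say $k$, above $\alpha'$.

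In that event, lower $v_1(k)$ to $\alpha'$, which gives $y_{k'}(\alpha')$. The change tends to zero as $\alpha'\downarrow\alpha$, because $v_1(k)\le\alpha$ at $x$. By the monotonicity of $h$, two agents now prefer $k'$ to $k$. So this division is good.

*The protocol.* Bisection on $[1/4,1/2]$ finds $\alpha\in\Lambda$ with $\alpha+\gamma\notin\Lambda$ and $\gamma\le\varepsilon/(88W^3)$, using $O(L)$ tests. Let $\alpha^*=\max(\Lambda\cap[\alpha,\alpha+\gamma])$. By continuation, one of the ten divisions at $\alpha^*$ is envy-free.

Compare it with the same rule at $\alpha$. The slopes of $F_j\circ F_1^{-1}$ lie in $[1/W,W]$. Thus $h$ is $8W$-Lipschitz in $\alpha$ and grows at rate at least $1/W$ in $t$, so its zero moves by at most $8W^2\gamma$. For each rule, $F_1(x_l)$ then moves by at most $11W^2\gamma$, and $F_j(x_l)$ by at most $11W^3\gamma$. One of the divisions computed at $\alpha$ therefore has envy at most $44W^3\gamma\le\varepsilon/2$. The referee outputs it. ∎

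### Proof of Lemma 7

Let $\eta=1/(400m^2)$ and $z_i=0.58+0.04i/m$. Alice defines $a(z_i)=\eta X_i$, and Bob defines $b(z_i)=\eta(Y_i+1/2)$. Both functions vanish outside $(0.56,0.64)$ and are linear between the specified points. Their absolute slopes are at most $1/4$, and their values are $O(1/m)$. The difference $w=a-b$ satisfies:

- $w\le0$ on $[0,0.58]$, and $w\le-\eta/4$ on $[0.57,0.58]$;
- $w\ge0$ on $[0.62,1]$, and $w\ge\eta/4$ on $[0.62,0.63]$;
- $|w|\ge\eta/2$ on $[z_i,z_{i+1}]$ unless positions $i$ and $i+1$ have different signs.

It suffices to obtain $p\in[0.58,0.62]$ with $|w(p)|=O(\varepsilon)$.

*Perfect division.* Let $\kappa=0.001$, and let $g$ interpolate
$$(0,0),(0.3,0),(0.4,-\kappa),(0.57,-\kappa),(0.58,0),(0.62,0),(0.63,\kappa),(0.95,\kappa),(1,0).$$
Take $F_A(x)=x+a(x)+g(x)$ and $F_B(x)=x+b(x)$, and put $H=w+g$. An $\varepsilon$-perfect interval $[p',p]$ has $|p-p'-1/2|\le0.01$ and $|H(p)-H(p')|\le2\varepsilon$.

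If $p<0.58$, then $H(p')=0$ and $H(p)\le-\eta/4$. If $0.62<p\le0.95$, then $H(p')\le0$ and $H(p)\ge\eta/4$. If $p>0.95$, then $H(p')=-\kappa$ and $H(p)\ge0$. All three cases are impossible for small $c$. Hence $p\in[0.58,0.62]$, where $H(p')=0$ and $|w(p)|\le2\varepsilon$.

*Four agents.* Let $G$ interpolate
$$(0,1),(0.29,0.93),(0.31,0.87),(0.58,0.62),(0.62,0.58),(0.87,0.31),(0.93,0.29),(1,0).$$
It is its own inverse, and its slopes lie in $[-5,-1/5]$. Put $e(p)=\frac32G(p)-G(p/2)$. Evaluation at the breakpoints shows that $e$ is positive on $[0,0.58)$, zero on $[0.58,0.62]$, and negative on $(0.62,1]$. Thus $e(G(p))$ has the opposite sign to $e(p)$.

Let $Q_a$ be the identity on $[0,1]$, except that
$$Q_a(p/2)=p/2-a(p),\qquad Q_a(3p/2)=3p/2+a(p)\qquad(0.56\le p\le0.64).$$
Define $Q_b$ in the same way. Alice simulates two agents with valuation $F_A=Q_a^{-1}$. Bob simulates two agents with valuation $F_B=1-B$, where $B=G\circ Q_b^{-1}$. Both valuations have slopes in $[2/15,10]$.

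Consider an $\varepsilon$-envy-free allocation, in which every agent necessarily receives value at least $1/4-\varepsilon$. If a $B$-agent holds piece 1, the two $A$-agents force $F_A(x_1)\le0.34$. Then $F_B(x_1)\le0.16$, a contradiction. If an $A$-agent holds piece 4, then similarly $B(x_3)\le0.34$. This gives $x_3\ge0.84$, so that agent receives at most $0.16$. The owners therefore appear in the order $AABB$ or $ABAB$.

Let $p=x_2$. Define $\lambda$ and $\rho$ by $F_A(\lambda)=F_A(p)/2$ and $B(\rho)=B(p)/2$, and set
$$E_1=\tfrac32B(p)-B(\lambda),\qquad E_3=\tfrac32F_A(p)-F_A(\rho).$$

In the order $AABB$, we have $x_1=\lambda+O(\varepsilon)$ and $x_3=\rho+O(\varepsilon)$. The envy constraints for pieces 2 and 3 give $E_1,E_3\ge-O(\varepsilon)$.

In the order $ABAB$, the owner of piece 3 forces $F_A(x_3)\ge\frac32F_A(p)-\varepsilon$, and the owner of piece 4 forces $x_3\le\rho+O(\varepsilon)$. Hence $E_3\le O(\varepsilon)$. Symmetrically, $E_1\le O(\varepsilon)$.

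So whenever $E_1$ and $E_3$ have opposite signs, one of them has magnitude $O(\varepsilon)$. For all $p$, we have $E_1=e(p)+O(1/m)$ and $E_3=e(G(p))+O(1/m)$. This forces $p\in[0.57,0.63]$. In that range, $\lambda=Q_a(p/2)$ and $\rho=Q_b(3p/2-e(G(p)))$. Consequently
$$E_1=e(p)-c_1w(p),\qquad E_3=c_2e(G(p))+c_3w(p),$$
where the $c_i$ lie between positive absolute constants. These expressions have opposite signs and magnitudes $\Omega(|w(p)|)$. Thus $|w(p)|=O(\varepsilon)$, which also forces $p\in[0.58,0.62]$. ∎

### Proof of Theorem 8

The adversary keeps the inputs equal on a family of intervals, and shrinks these intervals after every $\Theta(\log m)$ bits. It neutralizes the information sent so far by giving up a few variables, called pivots. It cannot control the signs of the pivots, so it keeps an undecided interval between any two of them. Notation in this proof is local.

**Inputs.** Let $k$ be the largest even integer with $2^{2k}\le m$, and assume $k$ is large. Set
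$$N=\lfloor k/(10^5\log k)\rfloor,\qquad r=16N,\qquad \tau=\lfloor k/10\rfloor.$$
Take an ordered $k^4$-ary tree of depth $N+1$. Its leaves, of which there are at most $2^k$, are the positions $1,2,\dots$.

Each player assigns a $k$-bit integer to every non-root node. The player's entry at a leaf is the sum along the path to that leaf. Position $0$ has $X=Y=0$, and positions after the last leaf have $X=1$, $Y=0$. We write $\mathrm{hi}$ and $\mathrm{lo}$ for the upper and lower $k/2$ bits of an integer.

**Stages.** A stage-$t$ state has at most $1+4rt\le k^2$ *open* nodes, all of depth $t$. Their proper descendants form the set $\mathcal L$ of *live* variables. Positions that are not below an open node are *settled*. The state also has a rectangle $\mathcal A\times\mathcal B$ of assignments and a distribution $\mu$ on assignments $u$ to $\mathcal L$. We require:

1. All pairs in the rectangle give the same first $t\tau$ bits of the transcript, padded if the protocol stops. Each $u\in\operatorname{supp}\mu$ extends to a member of $\mathcal A$ and to a member of $\mathcal B$.
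2. Throughout the rectangle, the players agree on the open nodes and their ancestors. Each settled position has a constant sign, and adjacent settled positions have the same sign.
3. $\mu(u)\le2^{tk-k|\mathcal L|}$ for every $u$.
4. If $j$ is a child of an open node, no function of the other live variables equals $u_j$ with probability above $2^{-k/5}$.

At stage 0, the root is open, the rectangle is everything, and $\mu$ is uniform.

**Lemma 10.** *For $t<N$, every stage-$t$ state has a stage-$(t+1)$ successor on a subrectangle. Its open nodes are children of the previous open nodes, and none is a first or last child.*

This lemma implies the theorem. Suppose the protocol has stopped by stage $N-1$. At any stage, two extensions of a common $u$ give sign $-$ to every unsettled position. By property 2, the answer must therefore consist of one settled and one unsettled position. The latter is an extreme leaf of an open node, so it is settled at stage $N$. The answer then consists of two settled positions and is wrong. Hence the protocol uses more than $(N-1)\tau=\Omega(k^2/\log k)$ bits.

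To prove Lemma 10, call the non-extreme children of an open node *blocks*. The blocks of one open node form a *row*. Let $V$ be the set of children of blocks, so that $|V|\le k^{10}$.

Suppose that for every $Q\subseteq V$, each $j\in V\setminus Q$ is declared *clean* or *dirty given $Q$*. A *chain* is a sequence of distinct variables, each dirty given the set of its predecessors.

**Lemma 11.** *If there is no chain of length $r$, there are a set $U$ containing all but at most $k^3$ blocks, and disjoint sets $Q_1,Q_2\subseteq V$ of size less than $r$, such that:*

- *the variables in $Q_1\cup Q_2$ have distinct parents in $U$;*
- *in the ordering of $U$ within each row, these parents are neither first, nor last, nor consecutive;*
- *every child of a block in $U$ is clean given $Q_1$ or given $Q_2$. In particular, each variable of one set is clean given the other set.*

*Proof.* Call a chain *$U$-separated* if its parents are distinct elements of $U$, no two of which are consecutive in a row of $U$. Let $\operatorname{rk}(U)<r$ be the greatest length of such a chain. This function is monotone in $U$.

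Start with all blocks. As long as deleting at most $3k^2$ blocks lowers the rank, delete them. At most $3k^2r\le k^3$ blocks are deleted in total. Let $U$ be the result. Measure distances within its rows, with different rows infinitely far apart.

Removing the first and last block of every row does not lower the rank. So there is a longest $U$-separated chain $Q_1$ avoiding those blocks. Removing also the blocks within distance 2 of its parents removes at most $2k^2+5r\le3k^2$ blocks. So there is a second longest chain $Q_2$ avoiding all of these.

Every block of $U$ is at distance at least 2 from all parents of $Q_1$, or from all parents of $Q_2$. Its children are clean given that chain, since otherwise the chain could be extended. ∎

*Proof of Lemma 10.*

**Step 1: communication.** Choose a pair of extensions for each $u$ and run the protocol for $\tau$ more bits. Restrict the rectangle to the most likely continuation, and condition $\mu$ on it. Now $\mu(u)\le2^{Nk-k|\mathcal L|}$, and property 4 holds with $2^{-k/10}$. Until Step 7, all masses refer to this $\mu$ and are not renormalized.

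**Step 2: short chains.** At a point $u\in\operatorname{supp}\mu$, declare $j$ clean given $Q$ if both of the following hold:
$$\mu(\mathrm{hi}\,u_j\mid\text{the variables outside }Q\cup\{j\})\le2^{-k/4},\tag{1}$$
$$\mu(\mathrm{lo}\,u_j\mid\text{everything except the lower halves in }Q\cup\{j\})\le2^{-k/4}.\tag{2}$$

In a chain $j_1,\dots,j_r$, one of these two conditions fails at $r/2$ or more indices. Fix the sequence, the condition and those indices. We count the points $u$ by choosing the other coordinates first and then $u_{j_r},\dots,u_{j_1}$. For condition (2), only the lower halves are left to be chosen last.

At each specified index, the relevant half has at most $2^{k/4}$ possible values out of $2^{k/2}$. These points therefore have mass at most $2^{Nk-rk/8}=2^{-Nk}$. A union bound over at most $k^{10r}2^{r+1}$ choices shows that points with no chain of length $r$ have mass at least $1/2$.

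**Step 3: pivots and new open nodes.** Apply Lemma 11 at each such point. Record $Q_1$, $Q_2$, and the two neighbors in $U$ of each of their parents. There are at most $k^{66r}$ records. Keep the record of largest mass, and call $R=Q_1\cup Q_2$ the set of *pivots*.

Open the recorded neighbors. In every row without a pivot, open one uniformly random block. For each remaining point, all the random blocks lie in its set $U$ with probability at least $1-k^3/(k^4-2)$. Fix a choice for which this holds on at least half the mass, and let $E$ be the set of those points. The number of open nodes has grown by at most $4r$.

**Step 4: partners.** A *partner* of $u$ is a point of $\operatorname{supp}\mu$ that agrees with $u$ outside $R$ and has a different upper half at every pivot.

Draw $u'$ from $\mu$ conditioned on the coordinates of $u$ outside $R$. For $j\in Q_1$, this is a randomized function of coordinates outside $Q_2\cup\{j\}$. By (1), the event that $u\in E$ and $\mathrm{hi}\,u'_j=\mathrm{hi}\,u_j$ has probability at most $2^{-k/4}$. The same holds for $j\in Q_2$. Points of $E$ without a partner thus have mass at most $2r2^{-k/4}\le\mu(E)/2$. Discard them.

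Choose a partner $u'$ for each remaining $u$. Give pivot $j$ the sign of $\mathrm{hi}\,u_j-\mathrm{hi}\,u'_j$, and keep the sign pattern of largest mass. Let $\nu$ be the image of the remaining measure under deletion of the lower halves of the pivots.

**Step 5: signs of the other children.** Consider an old open node. Give each parent of a pivot the sign of that pivot. Give the first and last child the sign of the adjacent outside position if it was settled, and $-$ otherwise.

The new open nodes cut the other children into runs, and each run contains at most one child signed so far. Extend its sign over the run, using $-$ if there is none. Let $C$ be the set of children that receive $+$, over all old open nodes.

Process the variables $j\in C$ in turn. From the current support of $\nu$, delete the point with least $j$-coordinate on every line in direction $j$. That coordinate is a function of the others, so each pass loses mass at most $2^{-k/10}$, by Step 1. Since $|C|\le k^6$, the surviving set $P$ has mass
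$$q\ge k^{-66r}2^{-2r-4}\ge2^{-k/40}.$$

Undoing the passes in reverse order gives the following. For each $p\in P$, some $p^-\in\operatorname{supp}\nu$ is strictly smaller than $p$ on every coordinate in $C$ and equal to $p$ elsewhere.

**Step 6: the rectangle.** Let $\mathcal L'$ be the new live set. Write points of $P$ as $(\theta,z)$, where $z$ is the part on $\mathcal L'$. For a given $\theta$, restrict Alice to assignments that agree with $\theta$. Restrict Bob to assignments that

- are strictly below $\theta$ on $C$;
- have upper half below $\theta$ at the $+$ pivots, and above $\theta$ at the $-$ pivots;
- agree with $\theta$ on its other coordinates.

For $p=(\theta,z)\in P$, Alice can extend $z$ using a retained preimage of $p$. Bob can extend $z$ using the partner of a retained preimage of $p^-$. This proves property 1.

Below a $+$ child, the child contributes positively to $X-Y$, and so does its pivot, if any. Below a $-$ child, the child contributes zero, and its pivot, if any, contributes negatively. All other contributions vanish. Together with the choice of signs in Step 5, this proves property 2.

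**Step 7: the distribution.** Draw $\theta$ from $\nu$ conditioned on $P$, and let $\mu_\theta$ be the conditional law of $z$.

Let $j$ be a child of a new open node. At each point of $E$, condition (2) holds for $j$ with $Q_1$ or with $Q_2$. Any guess of $z_j$ from $\theta$ and the rest of $z$ therefore succeeds on mass at most $2\cdot2^{-k/4}$. Summed over all such $j$, the best guessing probabilities under $\mu_\theta$ have expectation at most $2k^{10}2^{-k/4}/q$. By Markov's inequality, this sum is at most $2^{-k/5}$ with probability at least $3/4$. This gives property 4.

Let $J=2^{k(|\mathcal L|-|\mathcal L'|)-k|R|/2}$ be the number of possible values of $\theta$. With probability at least $1/2$, the drawn value has probability at least $1/(2J)$. In that case
$$\mu_\theta(z)\le\frac{2J}{q}\,2^{k|R|/2}\,2^{tk+\tau-k|\mathcal L|}\le2^{(t+1)k-k|\mathcal L'|},$$
which is property 3. Some $\theta$ satisfies both requirements. This proves Lemma 10, and with it Theorem 8. ∎

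### Proof of Theorem 9

Apply Lemma 7 and Theorem 8 with $m=\lfloor\sqrt{c/\varepsilon}\rfloor$. The upper bounds are Theorems 1 and 6. ∎
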